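# Decentralized Signaling Strategies for Estimation Error Minimization Beyond the Kalman Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ nodes that track one another's Gaussian random walks by forwarding unaltered, time-stamped samples over multi-hop collision channels. The Kalman estimator, which holds the newest sample, is the standard choice for this problem. We show that it is far from optimal in large well-connected networks, and we find the optimum to first order. Let the graph be fixed, known to the nodes, and sampled from a connected graphon $W$ with degrees bounded away from zero. Then (i) the least time-average error over all decentralized policies and estimators is $(\Phi(W)+o(1))\sigma^2M/(4\ln M)$ in probability, for an explicit constant $\Phi(W)$; and (ii) with the Kalman estimator, every policy has error at least $(\Phi(W)-o(1))\sigma^2M/6$. Both statements hold with $\Phi=1$ on Hamiltonian graphs with mild expansion. On those graphs, the gap becomes polynomial in $M$ for slightly unstable sources. The gain comes from encoding information in the order and timestamps of ordinary packets.

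**Index Terms:** Remote estimation, decentralized decision making, signaling, multi-hop networks, graphons

## 1. Introduction

Sensor networks and robot teams need current estimates of states that are observed elsewhere. Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1, 2] model this task by $M$ nodes that relay samples of independent random walks, and they learn the relaying policy with graph neural networks. They adopt the Kalman estimator on grounds of optimality, both for *oblivious* policies, which ignore the source values, and for *non-oblivious* ones. For oblivious policies it is indeed the conditional mean. To learn what can be gained otherwise, one must face three challenges. (i) Implicit information: a decision that depends on the sources also reveals something about them. (ii) Uncoded, decentralized operation: each node sees one source, and no packet may be altered. (iii) Real-valued payloads: a packet has unbounded information content, so rate-distortion bounds do not apply directly.

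On the first challenge, most results say that implicit information does not help. A Kalman-like estimator is optimal for a single scalar source [3, 4, 5]. For several independent Gaussian sources, person-by-person optimality is shown in [6], and [7] treats two sources with dedicated decoders. In one-hop random access, non-oblivious policies with this estimator improve on oblivious ones by a factor of about three [8]. Signaling can help in other team problems [9], including remote estimation with a choice of channels [10].

On the second challenge, it is known that packet timing [11] and packet order [13] carry information, and that timing can stabilize a linear system [12]. We use both ideas. In our setting, a header is useful only if it describes *other* sources, so the nodes must cooperate to form it.

On the third challenge, the sequential rate-distortion function [14] gives the limit for digital links. We extend its low-rate form to links that also carry exact samples.

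In this work, we optimize the policy and the estimator jointly in the model of [1]. We are not aware of an earlier unbounded gap for the Kalman estimator in scheduling independent Gaussian sources. Our contributions are:

1. A lower bound $(1-o(1))\sigma^2M/(4\ln M)$ for every decentralized policy and estimator, on every graph or source-independent graph sequence, with a refinement for bottlenecks.
2. A scheme that attains the refined bound on known, fixed graphs sampled from connected graphons with degrees bounded away from zero. It also attains the bound on known Hamiltonian graphs with mild expansion, which may change slowly. In both cases the Kalman estimator loses a factor of at least $(\frac23-o(1))\ln M$, whatever the policy.
3. A gap of $M^{2\alpha-o(1)}$ on fixed graphs of the second kind, when the sources have autoregressive coefficient $M^{\alpha/M}$ with $0<\alpha<2$.

## 2. System Model

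We follow [1], with the cache rules of [2, Sec. II]. The nodes $\mathcal V=\{1,\dots,M\}$ communicate over an undirected graph $\mathcal G$, which is fixed unless stated otherwise. They know $\mathcal G$ and the slot index. Node $j$ observes
$$\zeta^{(j)}_{k+1}=a\,\zeta^{(j)}_k+\Lambda^{(j)}_k,\qquad \zeta^{(j)}_0=0,$$
where the $\Lambda^{(j)}_k\sim\mathcal N(0,\sigma^2)$ are independent. We take $a=1$, as in [1], except in the construction of Section 3 and in Theorem 4.

A packet consists of a *header* $(j,\tau)$ and the payload $\zeta^{(j)}_\tau$. Each node caches one packet per source, initially the one with $\tau=0$. In slot $k$, a node may first replace its own cached packet by a new sample. It then stays silent or sends one cached packet to one neighbor.

Transmissions fail if they have the same receiver or cross one edge in opposite directions. A sender learns whether it failed. A delivered packet is available in slot $k+1$. It replaces the cached packet of its source if it is newer, and is dropped otherwise.

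A node observes only its source, its cache and its feedback. Its actions and its estimates $\hat\zeta^{(i)}_{j,k}$ are functions, possibly randomized, of its observations so far, and $\hat\zeta^{(i)}_{i,k}=\zeta^{(i)}_k$. The average sum of estimation errors (ASEE) is
$$L=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=0}^{K-1}\sum_{i,j}\mathbb E\big(\hat\zeta^{(i)}_{j,k}-\zeta^{(j)}_k\big)^2 .$$
Let $L^\star$ be its infimum over policies and estimators. Let $L^\star_{\rm Kal}$ be its infimum over policies when, for $j\ne i$, the estimate is the Kalman estimate $a^{k-\tau}\zeta^{(j)}_\tau$ formed from the cached packet.

Bottlenecks limit how often nodes can receive. Call $x=(x_{ui})\ge0$ a *flow* if it is supported on adjacent pairs and all its row and column sums are at most one. Define
$$\Phi_\epsilon(\mathcal G)=\min_x\frac1M\sum_i\frac1{r_i+\epsilon},\qquad r_i=\sum_ux_{ui}.$$

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample a graph from it, draw independent uniform labels $u_i$ and join $i$ and $j$ with probability $W(u_i,u_j)$. The graphon is *connected* if $\int_{S\times S^c}W>0$ whenever $0<|S|<1$.

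A kernel $f$ is *admissible* if $0\le f\le HW$ for some constant $H$, all integrals $\int f(u,v)\,dv$ are at most one, and $r_f(v):=\int f(u,v)\,du\le1$ for all $v$. Define
$$\Phi(W)=\inf_{f\text{ admissible}}\int_0^1\frac{dv}{r_f(v)} .$$
For example, $\Phi(W)=1$ if $W$ has constant positive degree or is bounded below by a positive constant. The complete bipartite graphon with smaller side $w$ has $\Phi(W)=w+(1-w)^2/w$.

## 3. Proposed Signaling Framework

The nodes form groups. Each group quantizes the estimation error of its sources and expresses the codeword as an ordered list of packets. Choosing a packet's source conveys about $\ln M$ nats, and choosing its sampling time conveys as much again. Section 3.1 specifies how lists are delivered, Section 3.2 gives the code, and Section 3.3 states the guarantees. Proofs are in the appendices.

### 3.1. Groups and Timetables

Set
$$g=\lceil\ln^3M\rceil,\qquad m=\lfloor M/g\rfloor,\qquad n=\lfloor M/\ln^2M\rfloor,\qquad s_r=\lfloor rn/g\rfloor .$$
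For $r\le1$ we have $s_r=o(m)$ and $m=o(n)$. Fix a set $\mathcal P\subset(0,1]$ of $Q$ rates and an integer $\Delta_0$, both independent of $M$.

**Definition 1.** The graph *supports* the rates $r_i\in\mathcal P$ if $\mathcal V$ splits into groups $\mathcal V_1,\dots,\mathcal V_g$, each of size $m$ or $m+1$, with two properties.

(i) Each group induces a subgraph that has a spanning tree of maximum degree at most $\Delta_0$.

(ii) There is a collision-free timetable of $n$ slots whose transmissions carry labels $(b,r,p)$, with $1\le p\le s_r$. The sender lies in $\mathcal V_b$ or has received that label earlier, and the receiver $i$ has $r_i=r$. Every node $i\notin\mathcal V_b$ receives all labels $(b,r_i,p)$.

The timetable is fixed in advance, so labels are never transmitted. The label $(b,r,p)$ stands for item $p$ of the list that group $b$ prepares for rate $r$.

### 3.2. Header Code

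**Lemma 1.** For all large $d$ and all $B>5\ln d$, there is a codebook $\mathcal C\subset\mathbb R^d$ of size at most $e^B$ with the following property. Every $x$ with $\|x\|_\infty=1$ has a codeword $c\in\mathcal C$ with $\|x-c\|_2\le e^{-(B-5\ln d)/d}\|x\|_2$.

In each group, fix $2Q$ disjoint *pools* of $m'=\lfloor m/(2Q)\rfloor$ members, each numbered $1,\dots,m'$. A *word* of rate $r$ is a sequence of $s_r-1$ pairs (member number, offset). The member numbers are distinct, and the offsets lie in $\{1,\dots,m\}$. There are at least $e^{B_r}$ words, where
$$B_r=(s_r-1)\ln\big((m'-s_r)m\big)=(2-o(1))s_r\ln M.\tag{1}$$
Apply Lemma 1 with $d=|\mathcal V_b|$ and $B=B_r$, and assign distinct words to the codewords.

Frame $l\ge1$ starts at $t_l=lF$, where $F=n+O(m)$. For each group $b$ and rate $r$ there is a state $\eta_l\in\mathbb R^{\mathcal V_b}$, with $\eta_0=0$. It is kept by the members of the group and by all nodes of rate $r$. A frame has four steps.

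1. **Share.** Every node samples at time $t_l$. Each group distributes these packets among its members.
2. **Quantize.** For each rate, every member computes $x=\zeta_{t_l}-a^F\eta_{l-1}$, restricted to the group. It finds the *pivot*, which is the first coordinate where $|x_j|$ is largest, and the codeword $c$ for $x/\|x\|_\infty$ (any fixed codeword if $x=0$). It sets
$$\eta_l=a^F\eta_{l-1}+\|x\|_\infty\,c.\tag{2}$$
3. **Stamp.** At most $Q$ pools contain a pivot. A fixed rule therefore gives each rate its own pool without pivots. During the next $m$ slots, each member of that pool named in the word of $c$ samples again, at its assigned offset. The group then distributes the new packets among its members.
4. **Deliver.** The list for rate $r$ consists of the pivot's packet, followed by the new packets in the order of the word. The timetable delivers the lists.

A receiver reads $c$ from the headers and $\|x\|_\infty$ from the pivot's payload, and then applies (2). During frame $l+1$, node $i$ estimates each group by $a^{k-t_l}\eta_l$, using the state of rate $r_i$.

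**Proposition 1.** Let $a=M^{\alpha/M}$ with fixed $0\le\alpha<2\min\mathcal P$. If $\mathcal G$ supports the rates $r_i$, the scheme has
$$L\le(1+o(1))\frac{\sigma^2}{\ln M}\sum_i\frac1{2(2r_i-\alpha)} .$$

### 3.3. Fundamental Analysis: Optimality

*1) Lower Bounds:* We first show that no strategy extracts more than $2\ln M$ nats per packet, to first order.

**Theorem 1** (lower bounds). Let $a=1$. For each $\epsilon\in(0,1)$ there is $M_0$ such that every graph with $M\ge M_0$ nodes satisfies
$$L^\star\ge(1-\epsilon)\Phi_\epsilon(\mathcal G)\frac{\sigma^2M}{4\ln M},\qquad L^\star_{\rm Kal}\ge(1-\epsilon)\Phi_\epsilon(\mathcal G)\frac{\sigma^2M}6 .$$
If the graph varies over time independently of the sources, both bounds hold with $1/(1+\epsilon)$ in place of $\Phi_\epsilon(\mathcal G)$.

The constant $1/6$ is familiar from threshold sampling of one source [5]. The first bound is robust to the observation model. If receivers also see dropped packets and the identity of the sender, it holds with $2\ln(M^2\Delta)$ in place of $4\ln M$, where $\Delta$ is the maximum degree.

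*2) Graphon Networks:* On the graphs for which [1] studies transferability, under two nondegeneracy conditions, the scheme meets the lower bound.

**Theorem 2** (optimal error on graphons). Let $a=1$. Let $W$ be connected, with $\int W(u,v)\,dv\ge\delta>0$ for all $u$. Sample $\mathcal G$ from $W$ and keep it fixed. Then
$$L^\star=(\Phi(W)+o(1))\frac{\sigma^2M}{4\ln M},\qquad L^\star_{\rm Kal}\ge(\Phi(W)-o(1))\frac{\sigma^2M}6,$$
where the $o(1)$ terms tend to zero in probability.

The factor $\Phi(W)$ cancels in the ratio. Hence no amount of policy training brings the Kalman estimator within a factor smaller than $(\frac23-o(1))\ln M$ of the optimum.

*3) Sparse and Dynamic Networks:* Density is not needed. A graph has *vertex expansion* $\gamma$ if every set $S$ with $|S|\le M/2$ has at least $\gamma|S|$ neighbors outside $S$.

**Theorem 3** (optimal error on sparse graphs). Let $a=1$. If $\mathcal G$ has a Hamiltonian cycle and vertex expansion $(\ln M)^{17}/M$, then
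$$L^\star=(1+o(1))\frac{\sigma^2M}{4\ln M}.$$
The same holds for a source-independent sequence of such graphs, if the nodes know the current graph and changes are at least $M$ slots apart.

This covers hypercubes and square tori. Some expansion is necessary. Information travels at most two hops per slot, counting collision feedback, so the cycle has $L^\star=\Omega(\sigma^2M)$. Its expansion is of order $1/M$.

*4) Unstable Sources:* A small instability turns the logarithmic gap into a polynomial one.

**Theorem 4** (polynomial gap). Let $a=M^{\alpha/M}$ with fixed $0<\alpha<2$. On a fixed graph satisfying the conditions of Theorem 3,
$$L^\star\le(1+o(1))\frac{\sigma^2M}{2(2-\alpha)\ln M},\qquad L^\star_{\rm Kal}\ge\sigma^2M^{1+2\alpha-o(1)} .$$

## 4. Conclusion

On the two graph classes above, we determined the optimal ASEE for random walks to first order, and showed that fixing the Kalman estimator costs an unbounded factor. The transferability theorems of [1] are unaffected, but the estimator is an essential part of the optimization.

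Our results are asymptotic. The error terms decay slowly and the codebooks are exponentially large, so we claim no gain at the network sizes simulated in [1]. For graphs redrawn in every slot, we have proved only the lower bounds.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Rogers [15] proved that, for $d\ge9$ and $0<\rho<1$, the unit ball of $\mathbb R^d$ is covered by at most $Cd^{5/2}\rho^{-d}$ balls of radius $\rho$, with $C$ absolute. Take $\rho=e^{-(B-4\ln d)/d}$. Scale this covering by $e^{p/d}$ for $0\le p\le\lceil\frac d2\ln d\rceil$, and let $\mathcal C$ contain all the centers. For large $d$, $|\mathcal C|\le d^4\rho^{-d}=e^B$.

If $\|x\|_\infty=1$, then $1\le\|x\|_2\le\sqrt d$. So some scale lies between $\|x\|_2$ and $e^{1/d}\|x\|_2$, and it supplies a center within distance $\rho e^{1/d}\|x\|_2$ of $x$. ∎

*Proof of Proposition 1.* **Timing.** The spanning tree of a group has a closed walk that uses each edge once in each direction. Place each member's packet at one visit of the walk to that member, and advance all packets together. A proper edge coloring of the tree with $\Delta_0$ colors realizes one step in $2\Delta_0$ collision-free slots. After $2m$ steps, every member has every packet. The groups work in parallel, so steps 1–3 of a frame take $O(m)$ slots.

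**Decoding.** The items of a list have distinct sources, and each is the newest existing packet of its source. Thus no item is overwritten during delivery.

Before delivery, a node outside the group holds only packets of that group from earlier frames. During delivery it receives only one of the group's lists. It therefore sees each item as a cache update on first arrival, and the timetable tells it the item's position. So it can forward the item as scheduled, recover the word, and compute $\|x\|_\infty=|\zeta^{(j)}_{t_l}-a^F\eta_{l-1,j}|$ for the pivot $j$.

**Error.** By Lemma 1 and (1),
$$\|\zeta_{t_l}-\eta_l\|_2\le e^{-\beta}\|x\|_2,\qquad \beta=(2r-o(1))\frac{F\ln M}{M}.$$
Let $E_l=\mathbb E\|\zeta_{t_l}-\eta_l\|_2^2/|\mathcal V_b|$. The state $\eta_l$ depends only on the sources up to time $t_l$. Hence
$$E_l\le e^{-2\beta}a^{2F}(E_{l-1}+\sigma^2F).\tag{3}$$
Since $E_0=0$, every $E_l$ is at most the fixed point of (3), which is
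$$\frac{\sigma^2F}{e^{2\beta}a^{-2F}-1}\le\frac{\sigma^2F}{2\beta-2F\ln a}=(1+o(1))\frac{\sigma^2M}{2(2r-\alpha)\ln M}.$$
During frame $l+1$, the mean error per source is at most $a^{4F}(E_l+2\sigma^2F)$. Finally, $a^{4F}\to1$ and $F=o(M/\ln M)$. Averaging over nodes gives the claim. ∎

## Appendix B. Proof of Theorem 1

Set $\sigma=1$. Fix a node $i$ and write $e_{j,k}=\zeta^{(j)}_k-\hat\zeta^{(i)}_{j,k}$. Over a horizon $K$, let $x_{ui}$ be the expected fraction of slots with a delivery from $u$ to $i$. This is a flow, and $r_i$ is the reception rate of node $i$.

### B.1. Arbitrary estimators

Put $N=\lfloor M/\sqrt{\ln M}\rfloor$ and $z=M/\ln^2M$. Consider the window of slots $t,\dots,t+N-1$. Let $\nu$ be the number of deliveries to $i$ in it, and set
$$r=\frac{\mathbb E\nu}N,\qquad D=\frac1{MN}\sum_j\sum_{k=0}^{N-1}\mathbb Ee_{j,t+k}^2 .$$
We show that, uniformly over policies and windows,
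$$D\ge(1-o(1))\frac M{4(r+\epsilon)\ln M}.\tag{4}$$
We may assume $D\le M/\sqrt{\ln M}$, since (4) is otherwise immediate for large $M$.

**Records.** Condition on $\mathcal F_t$, which contains the sources up to time $t$, all random seeds, and the graph sequence. Subtract $\zeta_t^{(j)}$ from source $j$ and from its estimates.

A packet delivered in the window was either cached somewhere at time $t$ or sampled within the window. Its header therefore lies in a known set of at most $M^2+MN\le A:=2M^2$ elements.

A *record* $w$ lists, for each slot, the collision bit of node $i$ and the header delivered to it, if any. A record with $\nu(w)$ deliveries gets weight $\omega(w)=4^{-N}A^{-\nu(w)}$. The weights sum to at most one.

Let $S(w)$ consist of $i$ and the sources named in $w$, so that $|S(w)|\le N+1$. The estimates of node $i$ in the window are functions $y_{j,k}(w)$ of $w$ and of the paths of the sources in $S(w)$. Define these functions arbitrarily on inconsistent data.

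**Change of measure.** Draw $Z_j\sim\mathcal N(0,z)$ independently of everything else. Put $X_{j,k}=Z_j+\zeta^{(j)}_{t+k}$ for $0\le k\le N$, and $\xi_{j,k}=X_{j,k+1}-X_{j,k}$. With $\varphi_v$ the $\mathcal N(0,v)$ density, the vectors $X_j$ are independent with density
$$p(X)=\varphi_z(X_0)\prod_{k<N}\varphi_1(\xi_k).$$
For a constant $\lambda>0$ and a sequence $y$, define
$$q_y(X)=\varphi_{z+N}(X_N)\prod_{k<N}\varphi_1\big(\xi_k-\lambda(X_{k+1}-y_k)\big).$$
Integrating $X_0,X_1,\dots,X_N$ in this order shows that $q_y$ is a probability density. It describes a walk that is pulled toward $y$ as time runs backward.

Let $\ell_j(w)=\ln\big(q_{y_j(w)}(X_j)/p(X_j)\big)$. For a fixed $w$, the vectors $X_j$ with $j\notin S(w)$ are independent of the paths that determine $y(w)$. Therefore
$$\mathbb E\exp\sum_{j\notin S(w)}\ell_j(w)=1 .$$
Multiply by $\omega(w)$, sum over $w$, and retain only the term of the true record. From now on, $S$ and $\ell_j$ refer to that record. Removing the conditioning and applying Jensen's inequality gives
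$$\mathbb E\sum_{j\notin S}\ell_j\le N\ln4+Nr\ln A.\tag{5}$$

**Evaluation.** Put $U_{j,k}=Z_j+e_{j,t+k}$. By causality, $\xi_{j,k}$ is independent of $U_{j,k}$ and of all earlier terms. Define
$$V_j=\sum_{k<N}\big(\xi_{j,k}^2-1+\xi_{j,k}U_{j,k}\big),\qquad D'=D+z+2 .$$
Each $V_j$ is a sum of martingale differences. Thus $\mathbb EV_j=0$ and $\sum_j\mathbb EV_j^2=MND'$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j\notin S}V_j=-\mathbb E\sum_{j\in S}V_j\ge-\sqrt{(N+1)MND'} .$$
Expanding the Gaussian densities gives
$$\ell_j\ge\lambda(N+V_j)-\frac{\lambda^2}2\sum_{k<N}(\xi_{j,k}+U_{j,k})^2-\frac12\ln\Big(1+\frac Nz\Big)-\frac{X_{j,N}^2}{2(z+N)} .$$
The last three terms are nonpositive, so summing them over all $j$ only lowers the bound. Also $\sum_{j,k}\mathbb E(\xi_{j,k}+U_{j,k})^2\le MND'$. Choose $\lambda=1/D'$, substitute in (5), and divide by $N$:
$$\frac M{D'}\left(\frac12-\frac{N+1}M-\sqrt{\frac{2D'}M}\right)\le\ln4+r\ln A+\frac M{2N}\Big(1+\ln\big(1+\tfrac Nz\big)\Big).$$
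The parenthesis on the left is $\frac12-o(1)$. The right side is $2r\ln M+O(\sqrt{\ln M}\,\ln\ln M)$, which is at most $2(r+\epsilon)\ln M$ for large $M$. Since $D'-D=o(M/\ln M)$, this proves (4).

Now split a horizon $K$ divisible by $N$ into windows. By convexity, (4) holds for the time-average error of node $i$, with $r=r_i$. Averaging over $i$ gives the first bound. If senders are visible, the same proof applies with $A=2M^2\Delta$.

### B.2. The Kalman estimator

For $\theta>0$, let $\phi(x)=1-(1-x^2/\theta)_+^2$, which takes values in $[0,1]$. It equals $2x^2/\theta-x^4/\theta^2$ plus the convex function $(x^2/\theta-1)_+^2$. Hence, for $\Lambda\sim\mathcal N(0,1)$,
$$\mathbb E\phi(x+\Lambda)-\phi(x)\ge\frac2\theta-\frac{6x^2+3}{\theta^2}.$$
For $j\ne i$, we have $e_{j,k+1}=e_{j,k}+\Lambda^{(j)}_k$ unless a packet of source $j$ is delivered in slot $k$. A delivery lowers $\phi$ by at most one.

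Let $D_i$ be the mean of $\mathbb Ee_{j,k}^2$ over $j\ne i$ and $k<K$. Summing the drift inequality gives
$$\frac1K+\frac{r_i}{M-1}\ge\frac2\theta-\frac{6D_i+3}{\theta^2}.$$
For $K\ge M/\epsilon$ and $\theta=(M-1)/(r_i+\epsilon)$, the left side is at most $1/\theta$. Thus $6D_i+3\ge(M-1)/(r_i+\epsilon)$. Averaging over $i$ gives the second bound.

For time-varying graphs, both arguments are unchanged, and we use only $r_i\le1$. ∎

## Appendix C. Proof of Theorem 2

**Lower bounds.** Let $x$ be the flow of least Euclidean norm among those attaining $\Phi_\epsilon(\mathcal G)$. It is unique, so it is equivariant under relabeling of the nodes. Put
$$f(u,v)=(M-1)\,\mathbb E[x_{12}\mid u_1=u,\ u_2=v].$$
Then $f\le(M-1)W$, the kernel $f$ is admissible, and $r_f(v)=\mathbb E[r_2\mid u_2=v]$.

The kernel $(f+\epsilon W/\delta)/(1+\epsilon/\delta)$ is also admissible, with reception rate at least $(r_f+\epsilon)/(1+\epsilon/\delta)$. By Jensen's inequality,
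$$\mathbb E\Phi_\epsilon(\mathcal G)\ge\int\frac{dv}{r_f(v)+\epsilon}\ge\frac{\Phi(W)}{1+\epsilon/\delta}.$$

Deleting the flow at one node lowers $\sum_ir_i$ by at most two. So changing the edges at one node changes $\Phi_\epsilon$ by at most $2/(\epsilon^2M)$. Exposing the nodes one at a time, the bounded-differences inequality shows that $\Phi_\epsilon-\mathbb E\Phi_\epsilon\to0$ in probability. Apply Theorem 1 and let $\epsilon\downarrow0$.

**Groups.** Use consecutive blocks of indices, so that each group is itself sampled from $W$. By Chernoff's bound, with high probability every group has minimum degree at least $\delta|\mathcal V_b|/2$.

We claim that $\int_{S\times S^c}W$ is bounded away from zero over sets with $\delta/2\le|S|\le1-\delta/2$. Otherwise, take a weak $L^2$ limit $\psi$ of the indicators along a minimizing sequence. The integral operator of $W$ is compact, so
$$\iint\psi(u)W(u,v)(1-\psi(v))\,du\,dv=0 .$$
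Thus $W$ vanishes almost everywhere on $\{\psi>0\}\times\{\psi<1\}$. Both sets have positive measure, and together they cover $[0,1]$. Connectivity forces the first to have full measure. Almost every point of the second then has degree zero, a contradiction.

A $d$-node sample is within cut distance $22/\sqrt{\log d}$ of $W$ with probability at least $1-e^{-d/(2\log d)}$ [16, Lemma 10.16]. A disconnected group with the minimum degree above would have a component of relative size in $[\delta/2,1-\delta/2]$, contradicting the claim. So all groups are connected with high probability.

By Win's theorem [17], a connected $d$-node graph of minimum degree at least $(d-1)/k$, where $k\ge2$, has a spanning tree of maximum degree at most $k$. This gives Definition 1(i), with $\Delta_0=\lceil2/\delta\rceil$.

**Timetable.** Fix $\epsilon<1/4$. Take an admissible kernel within $\epsilon$ of the infimum and mix it with $W$, with weights $1-\epsilon$ and $\epsilon$. The resulting kernel $f$ satisfies
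$$r_f\ge\epsilon\delta,\qquad\int\frac1{r_f}\le\frac{\Phi(W)+\epsilon}{1-\epsilon}.$$
Choose a measurable function $\tilde r$ with finitely many values and $(1-3\epsilon)r_f\le\tilde r\le(1-2\epsilon)r_f$. Set $r_i=\tilde r(u_i)$.

Independently for each edge $\{i,j\}$, keep it as the arc $i\to j$ with probability
$$(1-\epsilon)\frac nM\,\frac{f(u_i,u_j)}{W(u_i,u_j)},$$
keep it as $j\to i$ with the corresponding probability, and discard it otherwise. These are valid probabilities for large $M$, because $n/M\to0$.

Given $u_i$, the arcs between $i$ and different nodes are independent. The in-degree and out-degree of $i$ have means at most $(1-\epsilon)n$. Its in-degree from any other group has mean $(1-\epsilon+o(1))r_f(u_i)n/g$. By Chernoff's bound and a union bound, with high probability all in-degrees and out-degrees are at most $n$, and every node $i$ has at least $s_{r_i}$ incoming arcs from each other group.

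Keep exactly $s_{r_i}$ arcs into $i$ from each other group $b$, and label them $(b,r_i,p)$. König's edge-coloring theorem, applied to the bipartite graph of senders and receivers, splits these arcs into $n$ matchings. No edge is used in both directions, so the matchings are collision-free slots. This gives Definition 1(ii).

Finally, the law of large numbers gives
$$\frac1M\sum_i\frac1{r_i}\to\int\frac1{\tilde r}\le\frac{\Phi(W)+\epsilon}{(1-\epsilon)(1-3\epsilon)} .$$
Apply Proposition 1 with $\alpha=0$ and let $\epsilon\downarrow0$. ∎

## Appendix D. Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, we show that $\mathcal G$ supports the common rate $r=1-\epsilon$. Write $s=s_r$.

Take the groups to be consecutive arcs of the Hamiltonian cycle, so that $\Delta_0=2$. Separately, cut the cycle into $q=\lceil\ln^6M\rceil$ nearly equal *segments*. Put $\kappa=2\lceil\ln^{10}M\rceil$.

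**Shortcuts.** Each group is joined to each segment by $\kappa$ vertex-disjoint paths, where one-node paths are allowed. If not, Menger's theorem gives a separating set $X$ with $|X|<\kappa$. In $\mathcal G-X$, the nodes reachable from the group and those reachable from the segment form disjoint sets. Each has at least $M/(2q)$ nodes, one has at most $M/2$, and all their outside neighbors lie in $X$. Expansion then gives $|X|\ge(\ln M)^{17}/(2q)>\kappa$, a contradiction.

At least half of these paths have at most $2M/\kappa$ nodes. For each of the $gq$ group–segment pairs, choose one such path uniformly and independently. The expected number of chosen paths through a given node is at most $2gq/\kappa\le1$. So the probability that at least $d=\lceil\ln M\rceil$ of them pass through it is at most $1/d!<1/M$. Hence some choice puts every node on at most $\ln M$ paths.

The edges of the chosen paths form a multigraph of maximum degree at most $2\ln M$. It splits greedily into at most $4\ln M$ matchings. Pipelining each group's list along all its paths therefore takes at most
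$$4(s+2M/\kappa)\ln M=o(n)$$
slots. Afterward, for every group, each segment has a designated node that holds the group's list.

**Streaming.** Treat the groups in turn. Each designated node streams the list clockwise, up to the node before the next designated one. These stretches are disjoint and have length $O(M/q)=o(s)$. So one group takes $(1+o(1))s$ collision-free slots.

The total time is $(1-\epsilon+o(1))n\le n$, as Definition 1(ii) requires. Apply Proposition 1 and let $\epsilon\downarrow0$.

**Changing graphs.** With a single rate, every node knows the entire state vector. The groups may therefore change between frames, and (3) holds for the error averaged over all sources.

If the graph changes during a frame, all nodes abandon that frame and set $\eta_l=\eta_{l-1}$. This adds $\sigma^2F$ to the error. At least $M/F-2$ complete frames lie between two abandoned ones, and they shrink any excess over the fixed point of (3) by the factor $e^{-2\beta(M/F-2)}=o(1)$. The excess thus stays below $2\sigma^2F=o(\sigma^2M/\ln M)$. ∎

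## Appendix E. Proof of Theorem 4

The upper bound follows from Proposition 1 and the timetable of Appendix D, on letting $\epsilon\downarrow0$.

For the lower bound, fix a node $i$, a time $t$ and $\epsilon\in(0,1)$, and put $N=\lfloor(1-\epsilon)M\rfloor$. If no packet of source $j\ne i$ reaches $i$ in slots $t,\dots,t+N-1$, the Kalman error at time $t+N$ is
$$Y_j=a^Ne_{j,t}+\sum_{k<N}a^{N-1-k}\Lambda^{(j)}_{t+k}.$$
Define $Y_j$ by this formula for every $j\ne i$. Given the past, it is Gaussian with variance
$$v=\sigma^2\frac{a^{2N}-1}{a^2-1}=\sigma^2M^{1+2\alpha(1-\epsilon)-o(1)} .$$
Hence $\Pr(|Y_j|\le\epsilon\sqrt v/4)\le\epsilon/4$.

At least $\epsilon M-1$ sources $j\ne i$ have no packet delivered to $i$ in these slots. For large $M$, the expected number of them with $|Y_j|>\epsilon\sqrt v/4$ is therefore at least $\epsilon M/2$. The mean error per source at time $t+N$ is at least $\epsilon^3v/32$. This holds for all $i$ and $t$, and $\epsilon$ is arbitrary. ∎
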